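# A Cut-Set Theorem for Energy and Delay in Federated Learning under Edge Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resource allocation in federated learning (FL) is usually based on an upper bound for one training algorithm. We determine what the best algorithm can achieve. We consider smooth convex losses whose gradients vary in a Lipschitz manner with the data, on devices with arbitrary datasets, speeds, energy costs and batteries. Each *cut* of the data demands a certain number of gradient evaluations from devices that are close enough to it and fast enough. We prove that, up to polylogarithmic factors, a target loss is attainable within given computation time and energy budgets exactly when each cut, considered alone, can be supplied. The converse covers all adaptive randomized algorithms, including those with local updates. The matching algorithm, `MultiDelAv`, combines stale models of logarithmically many ages, and its minibatches are computed by linear programming. Communication delay adds one explicit term to the training time, which we prove necessary when the devices' data are separated.

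## I. Introduction

Machine learning is increasingly carried out on edge devices, which have deadlines to meet and batteries to preserve. In FL, these devices compute on their own data and a server aggregates the results. The devices differ in speed, in energy efficiency and in the data they hold, so a designer must decide who computes how much.

Nickel et al. [1] pose this as a joint minimization of energy, time and training loss. They model the data through a *variability* condition, under which nearby datapoints have nearby gradients. The loss in their objective is an upper bound for their algorithm `StoFedDelAv`, so their solution does not show which resources learning requires. A slow device may be replaceable by a faster one with similar data, or it may be indispensable. We replace that upper bound by the minimax loss and characterize it for every placement of the data.

### A. Related Works

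Resource-aware FL designs, such as [1]–[4], tune a fixed algorithm. Algorithm-independent limits are known for finite sums of unrelated losses [5], and for equally fast machines that communicate intermittently [6]–[8].

For unequal speeds, the closest work is [9]. It treats the two extremes of identical and unrelated data, and [10] documents the difficulty of bridging them. Evaluation prices are studied in [11], and different communication rates for similar losses in [12]. Proximity between datapoints is used to speed up training in [13]–[15]. To our knowledge, no earlier result gives matching bounds for an arbitrary data geometry together with arbitrary speeds and energy budgets.

Our algorithm uses Katyusha momentum [16] in its loopless and noise-tolerant forms [17], [18], nested reference points [19], randomized multilevel estimation [20], [21], and region growing [22]. Our converses use Nemirovski's function and its smoothing [23], [24], direct sums and split chains [5], [6], and the bump functions of numerical integration [25]. The new elements are the cut condition and the proof that it suffices.

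### B. Outline and Summary of Contributions

- We give an algorithm that reduces training to one-round mean estimation at logarithmically many timescales. A device that has time for only $t$ consecutive evaluations is used only at timescales up to $t$ (Sec. II).
- We prove that a cut-set condition is necessary and sufficient, up to polylogarithmic factors, for every dataset and hardware profile. We also determine the cost of communication delay for separated data (Sec. III).
- We obtain a near-optimal network design from linear programs (Sec. IV). As special cases, we derive a formula for the cost of stragglers and an inverse law between energy and deadline (Sec. V).

## II. System Model and Algorithm

### A. Network and Machine Learning Model

Device $i\in\{1,\dots,I\}$ holds a nonempty dataset $\mathcal D_i$. Let $\mathcal D$ be their disjoint union, $N=|\mathcal D|$, and $\mu(A)=|A|/N$. Datapoint $z$ has loss $f_z$, and the objective is
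$$F(w)=\frac1N\sum_{z\in\mathcal D}f_z(w).$$

**Assumption 1.** *Each $f_z$ is convex and $\beta$-smooth on a Euclidean space, and $F$ has a minimizer $w^\star$ with $\|w^\star\|\le B$.*

**Assumption 2.** *For a given pseudometric $d$ on $\mathcal D$ with values in $[0,\infty]$,*
$$\|\nabla f_z(w)-\nabla f_{z'}(w)\|\le d(z,z')\qquad\text{for all }w,z,z'.$$

The variability condition of [1, Definition 1] is the case $d=\Theta_i\|\mathbf x-\mathbf x'\|$ within device $i$ and $d=\infty$ across devices. Finite distances across devices describe a shared loss or bounded gradient dissimilarity. We do not assume bounded gradients.

An *evaluation* on device $i$ returns $f_z(w)$ and $\nabla f_z(w)$ for one $z\in\mathcal D_i$ and any $w$. It takes time $h_i>0$ and energy $e_i\ge0$. Each device performs one evaluation at a time, and devices work in parallel. A message between a device and the server takes time $\Delta/2$.

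A *budget* $\mathbf b=(T,E,E_1,\dots,E_I)$ consists of a finite deadline $T>0$, a total energy $E$, and batteries $0<E_i\le E\le\infty$. The evaluation counts of an algorithm that respects $\mathbf b$ lie in the polytope
$$\mathcal N=\Big\{n\in\mathbb R_{\ge0}^I:\ n_i\le\big\lfloor\min\{T/h_i,\,E_i/e_i\}\big\rfloor,\ \ \sum_i e_in_i\le E\Big\}.$$

Algorithms know $d,\beta,B$ and the hardware. They may be randomized and asynchronous, take local steps, and reallocate energy adaptively. The *error* of the server's output $\hat w$ is $\mathbb E F(\hat w)-F(w^\star)$. A guarantee must hold for all admissible losses in every dimension.

For a target $0<\varepsilon\le\beta B^2$, put
$$\kappa=\beta B^2/\varepsilon,\qquad \ell=\log_2(4N\kappa).$$
The symbols $O(\cdot)$ and $\lesssim$ hide only absolute constants. Replacing $f_z(w)$ by $f_z(Bw)/\varepsilon$ and $d$ by $Bd/\varepsilon$ gives $B=\varepsilon=1$ and $\beta=\kappa$. We use these *normalized units* in the algorithm, Lemma 1, Proposition 1 and the Appendix.

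### B. `MultiDelAv` Algorithm

**Minibatch rules.** A *rule* is a random linear functional $Q\varphi=\sum_z\omega_z\varphi(z)$ that estimates the mean $\bar\varphi$ of a vector-valued function on $\mathcal D$. The real weights $\omega_z$ do not depend on $\varphi$, and only points with nonzero weight need to be evaluated. We write $\nabla f(w)$ for the function $z\mapsto\nabla f_z(w)$.

Let $S\ge1$ be the least integer with $K:=4^S\ge\sqrt\kappa$. For $s=0,\dots,S$, let $Q_s$ be the rule of Lemma 1 below for the timescale $t_s=4^s$, and let $\Gamma$ be the constant in that lemma.

**Model combiner.** The server keeps a model $w$, a momentum vector $x$, and stale models $u_1,\dots,u_S$ with gradient estimates $y_1,\dots,y_S$. For $1\le s\le S$, set
$$p_s=\frac{t_s}K,\quad \theta=\frac1{24K\sqrt\Gamma},\quad \rho=\frac\theta{2S},\quad \alpha_s=\frac{p_s-\rho}4,\quad \alpha_*=1-\theta-\sum_{s=1}^S\alpha_s .$$

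**Algorithm 1 (`MultiDelAv`).** Start from $w=x=u_s=0$, with every $y_s$ equal to one draw of $Q_0\nabla f(0)$. Repeat the following $M=\lceil\rho^{-1}\ln(2\kappa S)\rceil$ times, and output $w$.

1. Form $q=\theta x+\alpha_*w+\sum_s\alpha_su_s$.
2. Draw independent coins $\zeta_s\sim\mathrm{Bernoulli}(p_s)$ and, independently, fresh rules. Define
$$G_0(v)=Q_0\nabla f(v),\qquad G_s(v)=y_s+Q_s\big(\nabla f(v)-\nabla f(u_s)\big).$$
3. Compute
$$G=G_S(q)+\sum_{s=1}^S\frac{\zeta_s}{p_s}\big(G_{s-1}(q)-G_s(q)\big).$$
4. Let $x^+$ be the projection of $x-\theta G$ onto the unit ball, and let $w^+=q+\theta(x^+-x)$.
5. Simultaneously for all $s$ with $\zeta_s=1$, replace $(u_s,y_s)$ by $(w,G_{s-1}(w))$. Then replace $(w,x)$ by $(w^+,x^+)$.

Rule $Q_s$ is *invoked* only if $\zeta_s=1$ or $\zeta_{s+1}=1$, where $\zeta_0=\zeta_{S+1}=0$. Each point it selects is evaluated at no more than three models, so an iteration takes one communication round.

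All random choices are independent of the losses and can be drawn in advance. If they would exceed the resource bounds of Theorem 1, the server outputs $0$ without training.

## III. Convergence Analysis of `MultiDelAv`

We first define the cut condition. We then show that it suffices for `MultiDelAv` and that every algorithm needs it. The proofs are in the Appendix.

**Definition 1.** *A* cut *consists of an integer $t\ge1$, reals $r,m>0$, and $g\ge1$ sets $A_1,\dots,A_g\subseteq\mathcal D$ with $\mu(A_j)\ge m$ and pairwise distances at least $2r$. Its* value *is*
$$\min\Big\{Brm\sqrt{g/t},\ \frac{\beta B^2m}{t^2}\Big\}\ \text{ if }t\ge2,\qquad \min\big\{Brm\sqrt g,\ \beta B^2\big\}\ \text{ if }t=1 .$$
*Its* eligible devices *are those that are fast enough and close enough:*
$$J=\Big\{i:\ th_i\le T,\ \ d\big(\mathcal D_i,\textstyle\bigcup_jA_j\big)<r\Big\}.$$

**Definition 2.** *A budget is $\varepsilon$-*sufficient *if every cut of value at least $\varepsilon$ satisfies*
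$$\max_{n\in\mathcal N}\ \sum_{i\in J}n_i\ \ge\ gt. \tag{1}$$

A cut can hide $g$ independent problems, each requiring $t$ consecutive evaluations near one of the sets $A_j$. Its value is the order of the loss incurred by leaving them unsolved. Condition (1) allows each cut to use the entire budget, so its sufficiency is not evident.

The first step turns (1) into minibatch rules. Let $\|\varphi\|_\mu^2=N^{-1}\sum_z\|\varphi(z)\|^2$, and put $\sigma_1=0$ and $\sigma_t=t^2/\kappa$ for $t\ge2$.

**Lemma 1.** *Suppose that $\mathbf b$ is $1$-sufficient. There is $\Gamma$ with $1\le\Gamma\lesssim\ell^8$ such that, for each integer $1\le t\le4\sqrt\kappa$, some rule $Q$ and some $n\in\mathcal N$ have the following properties.*

*(a) For every $\varphi$ that is $L$-Lipschitz with respect to $d$,*
$$\mathbb E\|Q\varphi-\bar\varphi\|^2\le\Gamma\big(tL^2+\sigma_t\|\varphi\|_\mu^2\big). \tag{2}$$

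*(b) The points are selected in $O(\ell)$ layers. Each layer consists of independent trials that select at most one point each. The expected number selected on device $i$ in a layer is $O(\ell^4)n_i/t$, and it is zero unless $th_i\le T$.*

These rules may be biased, and they become less accurate as $t$ grows. Rare invocations of the accurate rules correct frequent invocations of the inaccurate ones.

**Proposition 1.** *If the rules satisfy (2), the $M$ iterations of Algorithm 1 give error at most $15S^2\sqrt\Gamma$.*

**Theorem 1 (Achievability).** *If $\mathbf b$ is $\varepsilon$-sufficient, `MultiDelAv` has error $O(\ell^6)\varepsilon$. On every run it uses total energy $O(\ell^{12})E$, energy $O(\ell^{12})E_i$ on device $i$, and time*
$$O(\ell^{12})\,T+O(\ell^6)\,\Delta\sqrt\kappa .$$

**Theorem 2 (Converse).** *If $4\mathbf b$ is not $\varepsilon$-sufficient, every algorithm that respects $\mathbf b$ has error at least $2^{-14}\varepsilon$ on some admissible losses. This holds even when $\Delta=0$.*

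The two theorems match, up to powers of $\ell$ in budget and error, on every network with $T\ge\Delta\sqrt\kappa$. Shorter deadlines are ruled out when the devices hold sufficiently different data.

**Definition 3.** *The network is $\chi$-*separated *at accuracy $\varepsilon$ if its devices split into two groups, with data $Z_0$ and $Z_1$, such that*
$$\mu\big\{z:\ d(z,Z_{1-a})\ge\sqrt{\beta\varepsilon}\big\}\ge\chi\qquad\text{for }a=0,1.$$

**Theorem 3 (Delay).** *On such a network, every algorithm that guarantees error at most $\varepsilon$ needs*
$$T\ge\Delta\big(\chi\sqrt\kappa/100-2\big),$$
*whatever its energy budget and the speeds of the devices.*

Suppose that no device holds more than two thirds of the data. Under the variability condition of [1] alone, the network is then $1/3$-separated at every accuracy. If all distances across devices are merely positive, it is $1/3$-separated at all sufficiently small accuracies.

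## IV. Network Optimization Problem

### A. Problem Formulation

For prices $c_1,c_2\ge0$ on energy and time, the preceding results lead to the design problem
$$\boldsymbol{\mathcal P}:\qquad\min_{T,E}\ c_1E+c_2\big(T+\Delta\sqrt\kappa\big)\quad\text{s.t. (1) for every cut of value at least }\varepsilon,$$
with the given batteries capped at $E$. This problem refers to no particular training algorithm. Its constraints lose only polylogarithmic factors against any of them.

**Corollary 1.** *Suppose that the network is $\chi$-separated at accuracy $\varepsilon$ with $\chi\sqrt\kappa\ge400$, or that $\Delta=0$, in which case put $\chi=1$. If any algorithm guarantees error below $2^{-14}\varepsilon$ within $\mathbf b$, then $4\mathbf b$ is $\varepsilon$-sufficient. Designed for that budget, `MultiDelAv` attains error $O(\ell^6)\varepsilon$ within $O(\ell^{12}/\chi)\,\mathbf b$, including communication delay.*

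*Proof.* Theorem 2 gives sufficiency. Theorem 3 gives $\Delta\sqrt\kappa\le200T/\chi$. Now apply Theorem 1. ∎

In particular, under these conditions a schedule fixed before training is nearly optimal. Local updates and adaptive reallocation of energy can improve the worst-case guarantee only by the stated factors.

### B. Linear Programming-based Optimization

There are exponentially many choices of sets in a cut, but they need not be enumerated. The proof of Lemma 1 uses sufficiency only to bound the optimal values of the linear programs (3). Over all timescales there are $O(\ell^4)$ such programs, each with $O(NI)$ variables.

If all these bounds hold, the solutions give the rules, and the conclusion of Theorem 1 follows. If one fails, then $\mathbf b$ is not $\varepsilon$-sufficient, and Theorem 2 rules out error below $2^{-14}\varepsilon$ within $\mathbf b/4$. Applying this polynomial-time test to powers of two for $T$ and $E$ locates the energy–delay frontier within the factors above.

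## V. Worked Examples

We take $\Delta=0$ to isolate the effect of the hardware.

**Stragglers under bounded dissimilarity.** Let each device hold one loss, let all pairwise distances equal $\delta\in(0,\infty)$, and let energy be unlimited. Up to a factor of two in $\delta$, this is the uniform case of [1, Assumption 2]. Order the devices so that $h_1\ge\dots\ge h_I$, and define
$$t_k=\Big\lfloor\min\Big\{\Big(\frac{\delta Bk}{\varepsilon I}\Big)^2,\ \max\Big\{1,\sqrt{\frac{\kappa k}I}\Big\}\Big\}\Big\rfloor,\qquad T^\circ(\varepsilon)=\max\Big\{h_I\lfloor\sqrt\kappa\rfloor,\ \max_kh_kt_k\Big\}.$$

*A deadline $T<T^\circ(\varepsilon)$ is not $\varepsilon$-sufficient, and a deadline $T\ge2T^\circ(\varepsilon/2)$ is.* By Theorems 1 and 2, $T^\circ$ is therefore the optimal training time, up to polylogarithmic factors in time and error. It depends only on the fastest device when $\delta B<\varepsilon$, and it shows when each group of stragglers starts to matter.

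For the first claim, suppose that $T<h_kt_k$. Take one set consisting of the $k$ slowest devices, with $r=\delta$, $m=k/I$ and $t=t_k$. If instead $T<h_I\lfloor\sqrt\kappa\rfloor$, take all the data, with $r$ large, $m=1$ and $t=\lfloor\sqrt\kappa\rfloor$. In either case the cut has value at least $\varepsilon$ and no eligible device.

For the second claim, take any cut of value at least $\varepsilon$. If $r>\delta$, then $g=1$ and $t\le\sqrt\kappa$, so the fastest device supplies it. Otherwise let $k=\lceil g/2\rceil\min_j|A_j|$. The value condition gives $t_k\ge t$ at accuracy $\varepsilon/2$, so $T\ge2th_k$. Thus fewer than $k$ devices are unable to perform $2t$ evaluations. At least $g/2$ of the sets contain a device that can, and (1) follows.

**Energy versus deadline.** Take $N_0$ examples at mutual distance $\infty$. One fast device holds all of them and pays unit energy per evaluation. Each example also has a copy, at distance zero, on its own slow device, which takes time $h$ and uses no energy. Put $R=T/h$. Assume that the fast device takes time at most $T/\kappa$ per evaluation, that every $E_i=E$, and that
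$$\max\big\{1,\sqrt{\kappa/N_0}\big\}\le R\le\sqrt\kappa/2 .$$

The slow devices supply every cut with $t\le R$. A cut with $t>R$ and value at least $\varepsilon$ has $1/g\ge m\ge t^2/\kappa$, so $gt\le\kappa/R$. Conversely, take $t=\lfloor R\rfloor+1$, a large $r$, and groups of $\lceil N_0t^2/\kappa\rceil$ examples with their copies. This cut has value at least $\varepsilon$ and $gt\ge\kappa/(8R)$, and only the fast device is eligible.

The least sufficient energy therefore satisfies
$$h\kappa/8\ \le\ E\cdot T\ \le\ h\kappa .$$
Throughout this range, energy is inversely proportional to the deadline, and no algorithm escapes this trade-off.

## VI. Conclusion and Future Work

We characterized the computation time and energy required for smooth convex FL by a cut-set condition, for every data geometry and hardware profile. For separated data, the characterization includes communication delay.

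The logarithmic exponents are large, and we make no claim about practical performance. The design also assumes that distances between datapoints are known. One regime remains open: deadlines below $\Delta\sqrt\kappa$ on networks that are not separated, where local updates can save communication rounds.

## Appendix A

In normalized units, a cut has value at least $1$ exactly when $r^2m^2g\ge t$ and $m\ge\sigma_t$.

### A. Proof of Lemma 1

Fix $t$ and write $\sigma=\sigma_t\le16$. We interpret $m/\sigma$ as $\infty$ when $\sigma=0$.

**Step 1: a hierarchy of clusters.** Let $a=6\log_2N+7$ and $r_l=a^{l-1}$. Use levels $l=0,1,\dots$, ending with the first for which $r_l\ge N\sqrt{8t}$. There are $O(\ell)$ levels.

We construct nested partitions with two properties. Each level-$l$ cluster has diameter at most $r_{l+1}$. It also contains a *core* with at least half its mass, and the cores of level $l$ are pairwise at distance at least $2r_l$.

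Call the clusters of level $l-1$ cells, using singletons when $l=0$. Start with an unused cell $H_0$. Obtain $H_{j+1}$ by adding to $H_j$ all unused cells at distance less than $2r_l$ from it. At the first $j$ with $\mu(H_{j+1})\le2\mu(H_j)$, declare $H_{j+1}$ a cluster with core $H_j$. Remove its cells and repeat.

The stopping index is at most $\log_2N$. The diameter is therefore at most $r_l+6r_l(\log_2N+1)=r_{l+1}$. Each core is at distance at least $2r_l$ from all later clusters, as required.

We regard clusters as nodes of a forest, and write $C'\preceq C$ if $C'$ is $C$ or one of its descendants. A *bucket* consists of the clusters of one level with $m\le\mu(C)<2m$, where $Nm$ is a power of two. There are $O(\ell)$ buckets per level.

**Step 2: from cuts to flows.** Fix a bucket at level $l$, and write $r=r_l$. Device $i$ is *adjacent* to $C$ if $th_i\le T$ and $\mathcal D_i$ is at distance less than $r$ from the core of $C$.

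A *flow* consists of numbers $x_{iC}\ge0$ on adjacent pairs such that $(t\sum_Cx_{iC})_i\in\mathcal N$. The inflow of $C$ is $x_C=\sum_ix_{iC}$. For a set $X$ of clusters in the bucket, let $\operatorname{cap}(X)$ be the maximum of $\sum_{C\in X}x_C$ over all flows. This function is subadditive. It equals $t^{-1}\max_{n\in\mathcal N}\sum_in_i$, with the sum over devices adjacent to $X$.

For each power of two $k\le N$, put
$$s_k=\Big\lceil\max\Big\{1,\ \frac{2\sigma}m,\ \frac{8t}{r^2m^2k}\Big\}\Big\rceil ,$$
and call $k$ *large* if $k\ge s_k$.

Suppose that $k$ is large and $|X|\ge k$. From the cores of $X$, form $g=\lfloor|X|/s_k\rfloor\ge|X|/(2s_k)$ groups of $s_k$ cores each. Every group has mass at least $s_km/2\ge\sigma$, and
$$r^2(s_km/2)^2g\ge r^2m^2s_kk/8\ge t .$$
The groups thus form a cut of value at least $1$. By (1), $\operatorname{cap}(X)\ge|X|/(2s_k)$.

Let $X_0$ be a largest set violating this last inequality, or the empty set if there is none. Then $|X_0|\le k-1$. For every nonempty $Y$ disjoint from $X_0$, maximality and subadditivity give
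$$\operatorname{cap}(Y)\ge\operatorname{cap}(X_0\cup Y)-\operatorname{cap}(X_0)\ge|Y|/(2s_k).$$

Take any probability vector on the clusters outside $X_0$, with entries $\lambda_1\ge\lambda_2\ge\cdots$. Since $\sum_{j\le N}1/j\le\ell$, some $j$ has $j\lambda_j\ge1/\ell$. A flow attaining the capacity of the first $j$ clusters then satisfies
$$\sum_C\lambda_Cx_C\ge\pi:=\frac1{2\ell s_k}.$$
Flows form a compact convex set. By the minimax theorem, one flow has $x_C\ge\pi$ for all $C\notin X_0$. Consequently
$$\min_{\text{flows}}\ \sum_C(\pi-x_C)_+\ \le\ (k-1)\pi. \tag{3}$$
In an optimal solution of this linear program, at most $2k-2$ clusters have inflow below $\pi/2$.

Add these solutions over all $O(\ell^3)$ choices of bucket and large $k$, and multiply by $8\ell$. From now on $x$ denotes the result. By convexity of $\mathcal N$, some $n\in\mathcal N$ satisfies
$$\sum_Cx_{iC}\lesssim\ell^4n_i/t\qquad\text{for all }i. \tag{4}$$
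For each bucket and each large $k$, all but at most $2k-2$ clusters satisfy
$$x_C\ge\frac2{s_k}\ge\min\Big\{1,\ \frac m{2\sigma},\ \frac{r^2m^2k}{8t}\Big\}. \tag{5}$$

**Step 3: four types of cluster.** Order each bucket by increasing inflow. For its $j$-th cluster, let $k$ be the largest power of two with $2k-1\le j$. Then $k\ge j/4$.

If $k$ is not large, then $k<\max\{2\sigma/m,\ \sqrt{8t}/(rm)\}$. Call the cluster *dropped* if $r\sigma\ge\sqrt{2t}$, so that the first term is the maximum. Otherwise call it *moved*.

If $k$ is large, the cluster satisfies (5). Call it *terminal* if $x_C\ge\min\{1,m/(2\sigma)\}$. Otherwise call it *sampled*; in that case $1>x_C\ge r^2m^2j/(32t)$.

Summing over $j$ gives, in every bucket,
$$\sum_{\text{dropped}}\mu(C)\le16\sigma,\qquad\sum_{\text{moved}}r\mu(C)\le23\sqrt t,\qquad\sum_{\text{sampled}}\frac{r^2\mu(C)^2}{x_C}\le128\,\ell t. \tag{6}$$
At the top level $rm\ge\sqrt{8t}$, so every cluster there is terminal or dropped.

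**Step 4: the rule.** Mark each cluster independently with probability $\min\{1,x_C\}$. Call $C$ *active* if some $C'\preceq C$ is marked, and let $P_C$ be the probability of this event. Then
$$\min\{1,x_C\}\le P_C\le\sum_{C'\preceq C}x_{C'} .$$
When $P_C>0$, put $\xi_C=\mathbf 1\{C\text{ active}\}/P_C$. Within one level these variables are independent, with mean $1$ and variance $1/P_C-1$.

Independently of the marks and of each other, choose a representative $z_C$ for each sampled or terminal $C$. To do so, draw a pair $(i,C')$ with $C'\preceq C$, with probability proportional to $x_{iC'}$. Let $z_C$ be a point of $\mathcal D_i$ nearest to $C'$. If $C$ has level $l$, then $d(z_C,z)\le2r_{l+1}$ for all $z\in C$.

Select the representatives of the active clusters. The probability that $C$ selects a point on device $i$ is at most $\sum_{C'\preceq C}x_{iC'}$. Taking the levels as layers, (4) proves part (b).

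Let $C_l(z)$ be the level-$l$ cluster containing $z$. Let $l_1(z)$ be the first level at which this cluster is terminal or dropped. We *keep* $z$ if it is terminal, and say that $z$ *ends* there.

For a kept $z$, let $l_0(z)$ be one plus the highest level below $l_1(z)$ at which its cluster is moved, or $0$ if there is none. Its clusters at levels $l_0\le l<l_1$ are all sampled. Abbreviating $z_l=z_{C_l(z)}$ and $\xi_l=\xi_{C_l(z)}$, define
$$Q\varphi=\frac1N\sum_{z\text{ kept}}\Big[\xi_{l_1}\varphi(z_{l_1})+\sum_{l=l_0}^{l_1-1}\xi_l\big(\varphi(z_l)-\varphi(z_{l+1})\big)\Big]. \tag{7}$$
The parent of an active cluster is active, so (7) uses only selected points.

**Step 5: the error.** Condition on the representatives and write $z'=z_{l_0}$. If $l_0=0$, then $d(z,z')\le2$. Otherwise $d(z,z')\le2a^2r_{l_0-1}$, and the cluster at level $l_0-1$ is moved, so $\sigma r_{l_0-1}<\sqrt{2t}$. In both cases $\sigma d(z,z')\lesssim\ell^2\sqrt t$. With (6), this gives
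$$\frac1N\sum_{z\text{ kept}}d(z,z')\lesssim\ell^4\sqrt t,\qquad\frac\sigma N\sum_{z\text{ kept}}d(z,z')^2\lesssim\ell^6t. \tag{8}$$

By summation by parts, the bracket in (7) equals
$$\varphi(z')+(\xi_{l_1}-1)\varphi(z')+\sum_{l=l_0}^{l_1-1}(\xi_l-\xi_{l+1})\big(\varphi(z')-\varphi(z_{l+1})\big).$$
Hence $Q\varphi-\bar\varphi$ has four kinds of terms.

*Points not kept.* Their mass is $O(\ell^2\sigma)$ by (6). By Cauchy–Schwarz, their contribution has squared norm $O(\ell^2\sigma)\|\varphi\|_\mu^2$.

*Replacing $z$ by $z'$.* By (8), this contribution has squared norm $O(\ell^8tL^2)$.

*Terminal clusters of one level.* These satisfy $1/P_C-1\le4\sigma/\mu(C)$. By independence, Cauchy–Schwarz and (8), their contribution has mean square at most
$$\sum_C\frac{4\sigma}{\mu(C)}\Big\|\frac1N\sum_{z\text{ ends at }C}\varphi(z')\Big\|^2\le\frac{4\sigma}N\sum_{z\text{ kept}}\|\varphi(z')\|^2\lesssim\sigma\|\varphi\|_\mu^2+\ell^6tL^2 .$$

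*Sampled clusters of level $l$.* Their contribution is $\sum_C(\xi_C-\xi_{\operatorname{par}C})v_C$, for fixed vectors with $\|v_C\|\le4a^2r_lL\mu(C)$. By (6), the sum $\sum_C(\xi_C-1)v_C$ has mean square at most
$$W:=\sum_C\|v_C\|^2/P_C\lesssim\ell^6tL^2 .$$
For a parent $H$, take sums and products over its sampled children. We have $1-P_H\le\prod(1-P_C)\le(1+\sum P_C)^{-1}$, and so $(1/P_H-1)\sum P_C\le1$. Cauchy–Schwarz gives
$$\Big(\frac1{P_H}-1\Big)\Big\|\sum v_C\Big\|^2\le\sum\frac{\|v_C\|^2}{P_C}.$$
Thus $\sum_C(\xi_{\operatorname{par}C}-1)v_C$ also has mean square at most $W$.

The triangle inequality in $L^2$ over the $O(\ell)$ levels now proves (2) with $\Gamma\lesssim\ell^8$. ∎

### B. Proof of Proposition 1

Subtract a constant so that $F(w^\star)=0$. The parameters satisfy
$$\kappa\theta^2\le\tfrac12,\qquad\rho\le p_s/4,\qquad\alpha_s\ge p_s/8,\qquad\alpha_*\ge\tfrac12 .$$
Condition on the state at the start of an iteration. Let $D(u)=F(u)-F(q)-\langle\nabla F(q),u-q\rangle$, and put
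$$D_s=D(u_s),\quad D_*=D(w),\quad V_s=\|y_s-\nabla F(u_s)\|^2,\quad U=\sum_{s=1}^S\frac{V_s}{t_s},\quad\nu=\theta^2K=\frac1{576\,\Gamma K}.$$
Convexity and smoothness of the individual losses imply
$$\|\nabla f(u)-\nabla f(q)\|_\mu^2\le2\kappa D(u). \tag{9}$$

**Descent.** Combine $F(q)\le\langle\nabla F(q),q-w^\star\rangle$, with weight $\theta$, and the identities defining $D_s$ and $D_*$, with weights $\alpha_s$ and $\alpha_*$. This gives
$$F(q)\le\theta\langle\nabla F(q),x-w^\star\rangle+\alpha_*\big(F(w)-D_*\big)+\sum_s\alpha_s\big(F(u_s)-D_s\big).$$
Smoothness and the projection inequality give
$$F(w^+)\le F(q)+\theta\langle\nabla F(q),x^+-x\rangle+\tfrac14\|x^+-x\|^2,$$
$$\theta\langle G,x^+-w^\star\rangle\le\tfrac12\|x-w^\star\|^2-\tfrac12\|x^+-w^\star\|^2-\tfrac12\|x^+-x\|^2 .$$
We have $\mathbb EG=\mathbb EG_0(q)$, so (2) bounds the bias of $G$ by $\sqrt\Gamma$. Add the three inequalities, use $\|x-w^\star\|\le2$, and apply Young's inequality to $\theta\langle\nabla F(q)-G,x^+-x\rangle$. We obtain
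$$\begin{aligned}\mathbb E\big[F(w^+)+\tfrac12\|x^+-w^\star\|^2\big]\le{}&\tfrac12\|x-w^\star\|^2+\alpha_*\big(F(w)-D_*\big)+\sum_s\alpha_s\big(F(u_s)-D_s\big)\\&+\theta^2\,\mathbb E\|G-\nabla F(q)\|^2+\frac1{12K}.\end{aligned} \tag{10}$$

**Error of the estimator.** Let $\eta_s=G_s(q)-\nabla F(q)$. Averaging over the coins alone gives
$$\mathbb E_\zeta\|G-\nabla F(q)\|^2=\|\eta_0\|^2+\sum_{s=1}^S\Big(\frac1{p_s}-1\Big)\|\eta_{s-1}-\eta_s\|^2\le3K\sum_{s=0}^S\frac{\|\eta_s\|^2}{t_s}.$$
A difference of two gradient maps is $2$-Lipschitz in the data. By (2) and (9), we have $\mathbb E\|\eta_0\|^2\le\Gamma$ and $\mathbb E\|\eta_s\|^2\le2V_s+8\Gamma(t_s+t_s^2D_s)$ for $s\ge1$. Therefore
$$\theta^2\,\mathbb E\|G-\nabla F(q)\|^2\le6\nu U+3\nu\Gamma+24\nu\Gamma\sum_{s=1}^S(1+t_sD_s). \tag{11}$$

**Error of the stored gradients.** In the same way, $\mathbb E\|G_0(w)-\nabla F(w)\|^2\le\Gamma$, and for $s\ge1$,
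$$\mathbb E\|G_s(w)-\nabla F(w)\|^2\le2V_s+8\Gamma\big(t_s+t_s^2(D_s+D_*)\big).$$
Let $\Psi=24\nu K\sum_{s=1}^SV_s/t_s^2$. Pair $s$ is refreshed with probability $t_s/K$, and $t_{s+1}=4t_s$. Hence
$$\mathbb E\Psi^+\le\Psi-12\nu U+6\nu\Gamma+48\nu\Gamma\sum_{s=1}^{S-1}\big(1+t_s(D_s+D_*)\big). \tag{12}$$
Also $\rho\Psi\le6\nu U$, because $\rho\le p_s/4$.

**Contraction.** Define
$$\Phi=F(w)+\tfrac12\|x-w^\star\|^2+\tfrac14\sum_sF(u_s)+\Psi .$$
Combine (10)–(12) with $\mathbb EF(u_s^+)=(1-p_s)F(u_s)+p_sF(w)$. In the resulting bound on $\mathbb E\Phi^+$:

- $D_s$ has coefficient at most $p_s/8-\alpha_s\le0$.
- $D_*$ has coefficient at most $1/36-\alpha_*\le0$.
- $F(u_s)$ has coefficient $(1-\rho)/4$.
- $F(w)$ has coefficient $1-\theta+S\rho/4\le1-\rho$.
- The terms in $\Psi$ and $U$ total at most $(1-\rho)\Psi$.
- The constants total at most $1/(12K)+81S/(576K)\le S/(4K)$.

Since $\frac12\|x-w^\star\|^2\le2$, it follows that
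$$\mathbb E\Phi^+\le(1-\rho)\Phi+2\rho+\frac S{4K}.$$
Initially $\mathbb E\Phi\le2\kappa S$. After $M$ iterations,
$$\mathbb EF(w)\le3+\frac S{4K\rho}=3+12S^2\sqrt\Gamma\le15S^2\sqrt\Gamma .\qquad∎$$

### C. Proof of Theorem 1

We have $S\lesssim\ell$ and $M\lesssim\ell^6K$. Lemma 1 and Proposition 1 give error $O(\ell^6)$, and the $M+1$ rounds incur delay $O(\ell^6\Delta\sqrt\kappa)$.

For independent variables in $[0,1]$ whose sum $X$ has mean at most $\bar x$, we have $\mathbb Ee^X\le e^{2\bar x}$. Thus $\Pr(X\ge2\bar x+u)\le e^{-u}$. We apply this bound to $e^{O(\ell)}$ sums, with $u$ a sufficiently large multiple of $\ell$. All the following estimates then hold together with probability at least $1-1/\kappa$.

*Invocations.* Rule $Q_s$ is invoked in an iteration with probability at most $5t_s/K$. It is therefore invoked $O(\ell^6t_s)$ times. Condition on coins for which this holds.

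*Energy.* A device that can be selected has $n_i>0$ for some $n\in\mathcal N$, so $e_i\le E_i\le E$. Fix a rule and a layer, and give each point selected on device $i$ the weight $e_i/E\le1$. By Lemma 1(b), the total weight over all invocations has mean $O(\ell^{10})$, and so it is $O(\ell^{10})$. Summing over rules and layers gives total energy $O(\ell^{12})E$. Counting only device $i$, with weight $e_i/E_i$, gives its battery bound.

*Time.* Fix one invocation of $Q_s$, one layer and one device. Give its selected points the weight $t_sh_i/T\le1$. Since $h_in_i\le T$, the total weight has mean $O(\ell^4)$, and so it is $O(\ell^4)$. The devices work in parallel, so the invocation takes time $O(\ell^5T/t_s)$. All invocations of all rules together take time $O(\ell^{12})T$.

If a resource bound would fail, the output is $0$, whose loss gap is at most $\kappa/2$. This adds at most $1/2$ to the expected error. ∎

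### D. Proof of Theorem 2

We use two standard facts here and in the next proof.

**(F1)** For a convex $L$-Lipschitz function $\psi$, its Moreau envelope is
$$\mathcal M_c\psi(w)=\min_p\big\{\psi(p)+\tfrac c2\|p-w\|^2\big\}.$$
It is convex, $c$-smooth, $L$-Lipschitz and at most $\psi$. Its gradient is $c(w-p)$, where the minimizer $p$, called the proximal point, satisfies $\|w-p\|\le L/c$. Suppose that a convex $\psi'\le\psi$ agrees with $\psi$ at the proximal point of $\psi'$. That point then solves both minimizations, so the two envelopes have the same value and gradient at $w$.

**(F2)** If $v$ is uniform on the unit sphere of a $D$-dimensional subspace and is independent of $X$, then $\Pr(|\langle v,X\rangle|>\eta\|X\|)\le1/(\eta^2D)$.

Fix a cut of value at least $1$ that violates (1) for $4\mathbf b$, and let $J$ be its eligible set for the deadline $4T$. We may stop the algorithm whenever it would exceed $\mathbf b$, whatever answers it receives. Its counts then always satisfy $\sum_{i\in J}n_i<gt/4$.

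**The losses.** Write $w=(w_1,\dots,w_g)$ with $w_j\in(\mathbb R^D)^t$. Independently for all $j$ and $k\le t$, draw $v_{jk}$ uniformly from the unit sphere of the $k$-th factor of block $j$. Set
$$\lambda=\frac1{128},\qquad\varrho=\frac1{2\sqrt g},\qquad L=\frac{\lambda\varrho\sqrt t}m,\qquad\gamma=\frac\varrho{8t^{3/2}}.$$
If $t=1$, let $H_j(u)=L\langle v_{j1},u\rangle$. Otherwise let $H_j=\mathcal M_{\kappa/2}\psi_j$, where
$$\psi_j(u)=L\max\Big\{\max_{k\le t}\big(\langle v_{jk},u\rangle-k\gamma\big),\ 2\|u\|-3\varrho\Big\}.$$
The value condition gives $2L\le r/2$. For $t\ge2$, it also gives $4L/\kappa\le\gamma/4$.

Let $b_j(z)$ be $(1-d(z,A_j)/r)_+$, scaled down to have mean exactly $m$. These functions are $1/r$-Lipschitz and have disjoint supports. Define
$$f_z(w)=\frac\lambda2\|w\|^2+\sum_jb_j(z)H_j(w_j).$$
Each $f_z$ is convex and $\kappa$-smooth. At most two blocks contribute to $\nabla f_z-\nabla f_{z'}$, each by at most $d(z,z')/2$. So Assumption 2 holds.

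We have $F(w)=\sum_jF_j(w_j)$, where $F_j(u)=mH_j(u)+\frac\lambda2\|u\|^2$. Testing $u=-\varrho t^{-1/2}\sum_kv_{jk}$ gives $\min F_j\le-\lambda\varrho^2/2$. Moreover,
$$F_j(u)\ge\lambda\varrho\sqrt t\,\langle v_{jk},u\rangle+\frac\lambda2\|u\|^2-\frac{\lambda\varrho^2}4\qquad\text{for all }k\le t. \tag{13}$$
This is immediate for $t=1$. For $t\ge2$, it follows from $H_j(u)\ge L(\langle v_{jk},u\rangle-t\gamma)-L^2/\kappa$.

Averaging (13) over $k$ shows that the minimizer of $F_j$ has norm at most $2\varrho$. Hence $\|w^\star\|\le1$, and Assumption 1 holds.

**A simulated run.** An evaluation at $z$ *touches* block $j$ if $b_j(z)>0$. Its *rank* is one plus the largest rank among evaluations touching that block that are complete when it starts, with an empty maximum equal to $0$. In the simulation, an evaluation of rank $s<t$ is answered with the pieces $k>s$ deleted from $\psi_j$. All other answers are exact. Block $j$ is *finished* if an evaluation of rank $t$ touching it completes by time $T$.

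Until an evaluation of rank at least $k$ completes in block $j$, the simulated run is a function of the random seed and of the vectors other than $v_{jk}$. There are at most $\sum_iT/h_i$ evaluations. Put $\eta=\gamma/(16\varrho)$. By (F2) and a union bound, for large $D$ the following hold together with probability at least $1/2$:

- Every query $w$ of rank $s$ in block $j$ satisfies $|\langle v_{jk},w_j\rangle|\le\eta\|w_j\|$ for all $k\ge s$.
- Every unfinished block satisfies $|\langle v_{jt},\hat w_j\rangle|\le\eta\|\hat w_j\|$.

On this event every simulated answer is exact. To see this, let $p$ be the proximal point of the truncated function, so that $\|p-w_j\|\le\gamma/4$. If $\|w_j\|\le4\varrho$, then $|\langle v_{jk},p\rangle|\le\gamma/2$ for $k\ge s$, and piece $s$ dominates all deleted pieces. If $\|w_j\|>4\varrho$, then $2\|p\|-3\varrho\ge\|p\|$ dominates them. In both cases (F1) applies. The real and simulated runs therefore coincide.

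**Counting finished blocks.** A finished block has $t$ evaluations that touch it and do not overlap in time. An evaluation touching it on a device outside $J$ takes time greater than $4T/t$. So more than $3t/4$ of these $t$ evaluations are performed in $J$. Since $\sum_{i\in J}n_i<gt/4$, at least half of the blocks are unfinished.

For an unfinished block, (13) and $\eta\sqrt t\le1/2$ give $F_j(\hat w_j)\ge-3\lambda\varrho^2/8$. Its loss gap is thus at least $\lambda\varrho^2/8$. The error, averaged over the random vectors, is at least
$$\frac12\cdot\frac g2\cdot\frac{\lambda\varrho^2}8=2^{-14}.$$
Some fixed choice of the vectors attains this bound. ∎

### E. Proof of Theorem 3

We may assume $\Delta>0$. Suppose that the bound fails, so that $t:=\lfloor T/\Delta\rfloor+2\le\chi\sqrt\kappa/100$.

**The losses.** Draw independent uniform unit vectors $v_1,\dots,v_t$ from orthogonal $D$-dimensional subspaces. Put $\gamma=1/(4t^{3/2})$, $x_0=t^{-1/2}$ and $x_k=\langle v_k,w\rangle$. For $a\in\{0,1\}$, define
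$$\psi_a(w)=\max\Big\{\Big(\sum_{\substack{1\le k\le t\\k\equiv a\ (\mathrm{mod}\ 2)}}(x_{k-1}-x_k-\gamma)_+^2\Big)^{1/2},\ 3\|w\|-3\Big\},\qquad H_a=\mathcal M_\kappa\Big(\frac{\sqrt\kappa}6\,\psi_a\Big).$$
Each $\psi_a$ is convex, nonnegative and $3$-Lipschitz. Its first term is at most $1+\sqrt2\|w\|$, so the second term dominates when $\|w\|\ge3$.

Let $b_a(z)$ be $\min\{1,d(z,Z_{1-a})/\sqrt\kappa\}$, scaled down to have mean $\chi$. It vanishes outside $Z_a$. The losses
$$f_z=b_0(z)H_0+b_1(z)H_1$$
are convex and $\kappa$-smooth. They satisfy Assumption 2 because each $H_a$ is $\sqrt\kappa/2$-Lipschitz. Their mean $F=\chi(H_0+H_1)$ attains its minimum $0$ at the unit vector $t^{-1/2}\sum_kv_k$.

**A simulated run.** Call $[(s-1)\Delta,s\Delta)$ phase $s$. Answer evaluations that start in phase $s$ with the terms $k>s$ deleted. Let $s_a\in\{s-1,s\}$ have parity $a$.

Information takes time at least $\Delta$ to pass between devices. By induction, the queries of group $a$ in phase $s$, and their truncated proximal points $p$, depend only on the seed and on $v_1,\dots,v_{s_a}$. The deleted terms involve only later vectors. Likewise, the output is independent of $v_t$.

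By (F2), for large $D$ the following hold together with probability at least $1/2$: every such $p$ has $|\langle v_k,p\rangle|\le\gamma\|p\|/6$ for all $k>s_a$, and $|\langle v_t,\hat w\rangle|\le\gamma\|\hat w\|/6$. On this event the deleted terms vanish at $p$ if $\|p\|<3$, and they do not affect the maximum otherwise. By (F1), the real and simulated runs coincide.

**The output.** If $\|\hat w\|<3$, then at $\hat w$,
$$\sum_{k=1}^t(x_{k-1}-x_k-\gamma)_+\ge t^{-1/2}-\frac\gamma2-t\gamma\ge\frac1{2\sqrt t}.$$
By Cauchy–Schwarz, $\psi_a(\hat w)\ge1/(3t)$ for some $a$. This also holds if $\|\hat w\|\ge3$.

Every $p$ therefore satisfies either $\|p-\hat w\|\ge1/(18t)$ or $\psi_a(p)\ge1/(6t)$. Hence
$$F(\hat w)\ge\chi\min\Big\{\frac\kappa{648t^2},\ \frac{\sqrt\kappa}{36t}\Big\}>2 .$$
This occurs with probability at least $1/2$. For some fixed choice of the vectors the error thus exceeds $1$, a contradiction. ∎
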